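\documentclass[11pt]{article}
\usepackage{float}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\bfseries\centering}{\thesection.}{0.3em}{}
\titleformat{\subsection}{\normalfont\itshape}{}{0em}{}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\stm}[2]{\par\smallskip\noindent\textbf{#1:} #2\par\smallskip}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\begin{document}
\title{\textbf{Dictatorship or averaging: aggregating judgments\\ under regular systems of equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\linewidth}{0.4pt}

\noindent A panel estimates several real-valued variables that are linked by equations. When can it aggregate its members' estimates variable by variable, keeping each collective value within the range of the individual ones, without breaking the equations? We answer this question for all \emph{regular} systems: roughly, smooth systems with at least two degrees of freedom in which all variables are linked and the pattern of dependence is the same everywhere. If the equations become linear after each variable is rescaled, the admissible rules are exactly the weighted averages on the new scales. Otherwise, they are exactly the dictatorships. No continuity, monotonicity, anonymity, or neutrality of the rule is assumed. The classification is stable: a rule that meets the requirements up to an error $\eps$ is, on any compact set of evaluations, within $C\eps$ of one of these rules, where $C$ does not depend on the size of the group. We deduce that, on compact sets, a consistent and unanimous rule's distance from dictatorship is at most proportional to its total manipulability. We also deduce a converse to the jury theorem. Unless the regular system can be linearized, a variable-by-variable rule of the above kind that is asymptotically consistent for every compactly supported population makes a large random panel exactly as accurate, in the limit, as a single member.

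\noindent\rule{\linewidth}{0.4pt}

\section{Introduction}

Francis Galton recommended two ways of summarizing a set of estimates. In 1907 he argued for the median \cite{Galton07}. In 1879 he had argued that, for many quantities, the geometric mean is appropriate \cite{Galton79}. The older advice has a virtue that the later one lacks. Suppose a panel estimates productivity $x$, employment $y$, and GDP $z$, and each member respects the identity $z=xy$. Then the geometric means of the estimates respect it too, whereas the medians and the arithmetic means generally do not.

Now let the panel also estimate labour income $u$ and all other income $v$, so that $z=u+v$. As Table 1 shows, the geometric mean keeps the first identity and breaks the second, and the arithmetic mean does the reverse. One might hope for a cleverer mean, or a different mean for each variable. We will see that every such attempt fails, unless it just copies one fixed member.

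\begin{table}[H]
\caption{Two identities, $z=xy$ and $z=u+v$}
\centering
\begin{tabular}{|c|c|c|c|c|c||c|c|}
\hline
 & $x$ & $y$ & $z$ & $u$ & $v$ & $xy$ & $u+v$\\
\hline\hline
Expert 1 & 100 & 16 & 1600 & 1024 & 576 & 1600 & 1600\\ \hline
Expert 2 & 144 & 25 & 3600 & 1296 & 2304 & 3600 & 3600\\ \hline
Geometric mean & 120 & 20 & 2400 & 1152 & 1152 & 2400 & 2304\\ \hline
Arithmetic mean & 122 & 20.5 & 2600 & 1160 & 1440 & 2501 & 2600\\ \hline
\end{tabular}
\end{table}

Dietrich and List \cite{DL} have identified three challenges for groups that judge interconnected variables: inconsistency, manipulation, and truth-tracking. Their impossibility theorem on consistency covers $z=xy$, which is their leading example. But it uses a monotonicity requirement that averaging violates. It therefore leaves open which constraints can be respected by variable-by-variable aggregation. They also observe that the median becomes consistent in large groups under idealized assumptions but not in general, which raises the question of whether another rule does better.

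We settle both questions for the regular systems of equations defined in Section 2. Call a rule \emph{admissible} if it always produces consistent judgments, works variable by variable, and stays within the range of the individual estimates. For regular systems we prove the following.
\begin{itemize}
\item A non-dictatorial admissible rule exists if and only if the equations become linear when each variable is suitably rescaled. The scales are then essentially unique, and every admissible rule is a weighted average on them (Theorem 1).
\item A nearly admissible rule is, on compact sets, near an admissible one. The bound is linear in the error and independent of the group size (Theorem 2).
\item A consistent and unanimous rule can be nearly non-manipulable only if it is, on compact sets, nearly dictatorial (Theorem 3).
\item Suppose consistency is required only in the limit, for panels drawn at random from any compactly supported population. If the system cannot be linearized, the collective judgment is then distributed in the limit like one individual's judgment. If it can, the only value on which the group can converge is the population mean on the linearizing scales (Theorem 4).
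\end{itemize}

For yes/no issues, the problems that force dictatorship have been characterized \cite{DL07,DH,NP}, and there are extensions to finitely many values \cite{DHnb,KKL,SX}. For real values, linear constraints are known to lead to linear rules \cite{AW,McC,RF}. Dalkey \cite{Dalkey} saw that the additive and multiplicative laws of probability place conflicting demands on a pooling rule. Claussen and R{\o}island \cite{CR} studied a single equation under a neutrality assumption, and Baharad, Neeman, and Rubinchik \cite{BNR} showed that consistent aggregators are rare.

The closest predecessors of Theorem 1 are the ``consistent aggregation'' theorems of Nataf \cite{Nataf}, Acz\'el and Maksa \cite{AM}, and Maksa \cite{Maksa}. The insight that consistent aggregation forces an additive form is theirs. They treat one variable given as a function of freely varying others, and they assume aggregating functions that are regular and sensitive to every individual (continuous and strictly monotone in \cite{Maksa}, where the equation need not be differentiable). This excludes medians, quantiles, and dictatorships from the outset. Recent work removes continuity from the related theory of bisymmetric means but retains strict monotonicity \cite{KO}. Theorem 1 covers systems of any number of equations and makes neither assumption about the rule.

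Quantitative versions of Arrow's theorem are known for finite value sets \cite{AF,Kalai,Mossel}. They concern how often a rule is inconsistent, whereas Theorem 2 concerns how large its inconsistencies are. We know of no earlier versions of Theorems 2 to 4 for nonlinear equations. All proofs are in the appendix.

\section{The case of variables linked by equations}

Following \cite{DL}, we consider a group $N=\{1,\dots,n\}$ with $n\geq2$ and a finite set $X$ of variables. An \emph{evaluation} is a point $p\in\R^X$, with value $p(x)$ on variable $x$. A set $\J\subseteq\R^X$ specifies the \emph{consistent} evaluations. Let $V_x=\{p(x):p\in\J\}$ be the range of $x$, and let $V=\prod_x V_x$. Distances are measured in the maximum norm $|\cdot|$.

We call the evaluation problem \emph{regular} if it meets three conditions.

\stm{Smoothness}{$\J$ is a connected $C^1$ submanifold of $\R^X$ (embedded, without boundary) of some dimension $d\geq2$, and it is closed in $V$.}

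\stm{Fixed dependence}{For each set $B$ of $d$ variables, the projection from $\J$ to $\R^B$ either is a $C^1$ diffeomorphism onto an open set or has a singular derivative everywhere.}

\noindent In the first case we call $B$ a \emph{premise set}: its variables can locally be varied freely, and they determine all the others. A \emph{circuit} is a minimal set of variables that is contained in no premise set. Informally, it is the set of variables in an equation from which nothing can be eliminated.

\stm{Linkage}{Any two variables belong to a common circuit.}

In the opening example, with all five variables positive, $d=3$. The circuits are $\{x,y,z\}$, $\{z,u,v\}$, and $\{x,y,u,v\}$, and the problem is regular. So is any single $C^1$ equation $z=g(x_1,\dots,x_d)$ on an open box, with $d\geq2$ and with partial derivatives that vanish nowhere.

A regular problem is \emph{linearizable} if there are continuous, strictly increasing \emph{scales} $\varphi_x:V_x\to\R$ and an affine subspace $L\subseteq\R^X$ such that
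\[
\J=\{p\in V:\varphi(p)\in L\},\qquad\text{where }\varphi(p)=(\varphi_x(p(x)))_{x\in X}.
\]
Each variable must have the same scale in all the equations in which it occurs. This is what goes wrong in the opening example, where one identity requires a logarithmic scale for GDP and the other a linear scale. Table 2 gives further examples. Its negative entries are verified in the appendix.

\begin{table}[H]
\caption{Some regular problems (all variables positive)}
\centering
\begin{tabular}{|l|l|}
\hline
Constraints & Linearizing scales\\
\hline\hline
$z=xy$ & logarithms\\ \hline
Three or more probabilities that sum to 1 & the given scales\\ \hline
Bayes's rule (prior, likelihood ratio, posterior) & log-odds, logarithm, log-odds\\ \hline
$z^2=x^2+y^2$ & squares\\ \hline
$z=xy=u+v$ & none\\ \hline
$z=x(x+y)$ & none\\ \hline
$z=xu+(1-x)v$, with $x<1$ and $v<\frac12<u<1$ & none\\ \hline
\end{tabular}
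\end{table}

A \emph{profile} is a list $P=\langle p_1,\dots,p_n\rangle$ of consistent evaluations. An \emph{aggregation rule} $F$ assigns to each profile in its domain an evaluation $F(P)\in\R^X$. Two kinds of rule will matter.
\begin{itemize}
\item \emph{Dictatorship}: $F(P)=p_i$ for some fixed individual $i$.
\item \emph{Weighted average on the linearizing scales}: for a linearizable problem and fixed weights $w_1,\dots,w_n\geq0$ that sum to 1,
\[
F(P)(x)=\varphi_x^{-1}\Big(\sum_{i=1}^n w_i\,\varphi_x(p_i(x))\Big)\quad\text{for every }x\in X.
\]
\end{itemize}
We show in the appendix that each $\varphi_x$ is unique up to a positive affine transformation. So these averages depend only on the constraints and the weights. They include the dictatorships.

\section{The challenge of inconsistency}

We impose four desiderata, the counterparts of Arrow's conditions \cite{Arrow}. The first three are taken from \cite{DL}.

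\stm{Universality}{The domain of $F$ is $\J^n$.}

\stm{Collective rationality}{$F(P)\in\J$ for every profile $P$.}

\stm{Issuewise independence}{For each variable $x$, the value $F(P)(x)$ is a function of $p_1(x),\dots,p_n(x)$ alone.}

\stm{Betweenness}{For each profile and each variable $x$, $\min_i p_i(x)\leq F(P)(x)\leq\max_i p_i(x)$.}

\noindent Betweenness is the Pareto principle for claims such as ``GDP is at least 2000'': if everyone accepts such a claim, so does the group. The rule may treat different variables and individuals differently. It need not be monotone, continuous, or even measurable.

\stm{Theorem 1}{Consider any regular evaluation problem.
\begin{itemize}
\item[(a)] If it is not linearizable, the rules satisfying universality, collective rationality, issuewise independence, and betweenness are exactly the dictatorships.
\item[(b)] If it is linearizable, they are exactly the weighted averages on the linearizing scales.
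\end{itemize}}

Call a rule \emph{anonymous} if permuting the individuals never changes its output. By Theorem 1, a regular problem has at most one anonymous rule with the four properties, and it has one just in case it is linearizable. For $z=xy$, this rule is the geometric mean. A familiar objection to averaging is that it depends on an arbitrary choice of scale. When variables are linked by a linearizable system, the equations make that choice.

The theorem has consequences beyond regular problems. By betweenness, a rule maps evaluations from a box to an evaluation in the same box. So let $\J$ be any subset of $\R^X$, perhaps involving inequalities, singularities, or non-monotone relations. If there is even one open box $U$ such that $\J\cap U$ is regular and not linearizable, then every rule with the four properties has a dictator on $\J\cap U$, and none is anonymous.

None of the three regularity conditions can simply be omitted. With one degree of freedom, as in $y=x^3$, the median is consistent for odd $n$. Without linkage, separate subsystems can have separate dictators. Fixed dependence fails for $z=xy$ if $y$ is positive but $x$ may be any real number. There, one may follow individual 1, except that $x$ and $z$ are each set to 0 whenever the individuals disagree on their sign. This rule has the four properties and is neither a dictatorship nor an average.

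A panel may reply that it does not need exact consistency, and that small discrepancies are a fair price for listening to everyone. One might also expect a large group to have more room for such compromises than a small one. Say that a rule satisfying universality has \emph{defect at most} $\eps$ if, for all profiles $P,P'$ and variables $x$,
\begin{itemize}
\item $\dist(F(P),\J)\leq\eps$;
\item $|F(P)(x)-F(P')(x)|\leq\eps$ whenever each individual gives $x$ the same value in $P$ as in $P'$; and
\item $\min_i p_i(x)-\eps\leq F(P)(x)\leq\max_i p_i(x)+\eps$.
\end{itemize}

\stm{Theorem 2}{For any regular evaluation problem and any compact set $K\subseteq\J$, there is a constant $C$ with the following property. For every group size $n$ and every rule $F$ with defect at most $\eps$, one of the rules $G$ listed in Theorem 1 satisfies
\[
|F(P)-G(P)|\leq C\eps\quad\text{for all }P\in K^n.
\]}

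The linear order is best possible, as one sees by adding $\eps$ to one coordinate of a dictator's evaluation. For a regular problem that is not linearizable, the theorem puts a positive lower bound on the defect of all anonymous rules, whatever the size of the group.

The proof has three main ideas. First, the equations define a kind of addition on the values of each variable, which the rule must approximately preserve. Secondly, a rule that is close to an admissible one whenever the group splits between two fixed values of one variable must be close to it on every compact set. Thirdly, if a two-person rule could depart slightly from dictatorship at a still smaller cost in consistency, magnifying the departure would produce scales that linearize the equations.

\section{The challenge of manipulation}

In \cite{DL}, an individual can manipulate a rule if some misreport moves the collective value of some variable in the direction of her sincere value. We will measure the size of such opportunities.

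Let $F$ satisfy universality. Individual $i$ \emph{can gain} $t\geq0$ if there are a variable $x$ and profiles $P,P'$, differing at most in $i$'s evaluation, such that her sincere value $p_i(x)$ and the new outcome $F(P')(x)$ are both at least $F(P)(x)+t$, or both at most $F(P)(x)-t$. Let $m_i(F)$ be the supremum of what she can gain. The rule's \emph{total manipulability} and its \emph{inconsistency} are
\[
M(F)=\sum_{i=1}^n m_i(F)\qquad\text{and}\qquad I(F)=\sup_P\dist(F(P),\J).
\]
Non-manipulability in the sense of \cite{DL} means that $M(F)=0$. We now drop issuewise independence, and we replace betweenness by a weaker requirement.

\stm{Unanimity}{$F(p,\dots,p)=p$ for every $p\in\J$.}

\stm{Theorem 3}{For any regular evaluation problem, linearizable or not, and any compact set $K\subseteq\J$, there is a constant $C$ with the following property. For every group size $n$ and every rule $F$ satisfying universality and unanimity, there is an individual $i$ such that
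\[
|F(P)-p_i|\leq C\,\big(M(F)+I(F)\big)\quad\text{for all }P\in K^n.
\]
In particular, if $F$ is also collectively rational and anonymous, then $m_j(F)\geq\kappa/n$ for every individual $j$, where $\kappa>0$ depends only on the evaluation problem.}

The order $1/n$ cannot be improved in general. It is attained by the geometric mean for $z=xy$ with $1<x,y<2$.

When $M(F)=I(F)=0$, the theorem yields a dictator. For regular problems, this removes anonymity and neutrality from the impossibility theorem on manipulation in \cite{DL}, with unanimity in their place. That exact case is in the spirit of known results on strategy-proof voting under constraints \cite{BMS}. The quantitative statement shows that one cannot escape by tolerating a little inconsistency and a little total manipulability. It complements results on the frequency of manipulation in elections \cite{FKKN}.

\section{The challenge of truth-tracking}

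So far we have judged a rule by its worst profile. In a jury theorem, profiles are random, and bad ones may become rare as the group grows. Could a rule exploit this?

Fix a situation, including the true values and any shared evidence. As in the jury theorems of \cite{DL}, suppose that the individuals' evaluations $\mathbf p_1,\mathbf p_2,\dots$ are independent and identically distributed given that situation. A \emph{population} is their common distribution $\mu$, a Borel probability measure with compact support in $\J$. Consider Borel measurable rules $F_n$, one for each group size in some infinite set (for instance, the odd numbers). The collective evaluation is
\[
\mathbf q_n=F_n(\mathbf p_1,\dots,\mathbf p_n).
\]

\stm{Asymptotic consistency}{For every population, $\dist(\mathbf q_n,\J)$ converges to 0 in probability.}

This requirement does not demand exact consistency for any group size, nor any uniformity across populations. It does cover populations that have been misled. That is appropriate, since every population can occur with positive probability under the more realistic assumption of \cite{DL} that individuals merely ``tend to be competent''.\footnote{A competence level is the probability of not underestimating, or of not overestimating, a given variable. The assumption is that each level equals $\frac12+t$ at least as often as $\frac12-t$, for all $t>0$. Start with a situation with any population and truth $p$. For each of its levels $\ell<\frac12$, add an equally likely situation with truth $p$ in which an individual reports $p$ with probability $1-\ell$ and otherwise makes a fixed error in the relevant direction. In the added situation, the relevant level is $1-\ell$ and no level is smaller.}

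\stm{Theorem 4}{For any regular evaluation problem, let the rules $F_n$ satisfy universality, issuewise independence, betweenness, and asymptotic consistency. Let $\mu$ be any population.
\begin{itemize}
\item[(a)] If the problem is not linearizable, the distribution of $\mathbf q_n$ converges weakly to $\mu$, the distribution of a single individual's evaluation.
\item[(b)] If it is linearizable, then $\mathbf E\,\varphi(\mathbf q_n)\to\int\varphi\,d\mu$. Hence, if $\mathbf q_n$ converges in probability to a fixed evaluation, that evaluation is $\varphi^{-1}(\int\varphi\,d\mu)$. The equally weighted average on the linearizing scales has all four properties and converges to it.
\end{itemize}}

Part (a) is a converse to the jury theorem. Whatever the truth, and whatever continuous loss function we use, the group's expected loss converges to that of one member. This holds even for highly competent populations. A variable-by-variable rule with betweenness that remains asymptotically consistent in misleading situations thus loses the entire benefit of numbers in favourable ones.

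Part (b) identifies the kind of competence that can be exploited. A group using such a rule can converge to the truth just in case its members are unbiased on the linearizing scales. For $z=xy$, their logarithmic errors must have mean zero.

In neither case can such a rule match the median's guarantee of converging to the truth whenever individuals are competent in the sense of \cite{DL}. The population that reports the truth with probability $\frac23$, and a fixed other evaluation otherwise, is a counterexample. So, for regular problems, the median's failure of asymptotic consistency is shared by every measurable rule that has this guarantee and satisfies universality, issuewise independence, and betweenness.

\section{Concluding remarks}

For regular systems of equations, one property decides whether variable-by-variable aggregation can combine consistency with the wisdom of crowds: the equations must be linear on some choice of scales. If they are, the panel must average on those scales, and accept that this is manipulable. If they are not, neither small inconsistencies nor large groups will help.

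The result also bears on premise-based aggregation, in which one aggregates the variables of a premise set and derives the rest. Dietrich and List point out that the outcome can depend on the choice of premises. Theorem 1 says when this dependence can be removed. Every variable belongs to some premise set. So a universal and consistent rule that treats the variables of \emph{every} premise set independently, and with betweenness, has all four properties. It is therefore a dictatorship or an average on linearizing scales.

For problems that cannot be linearized, the natural course is to give up issuewise independence. For instance, among the consistent evaluations that satisfy betweenness, one may choose one nearest to the vector of medians. This agrees with the median whenever the median is consistent, and so is correct whenever the median is correct on all variables.

Several questions remain. Our constants come partly from a compactness argument and are not explicit. We have not classified problems defined only by inequalities, and for systems without fixed dependence our conclusions are local. Nor have we treated randomized rules for which independence is required only of the probability distribution of each collective value.

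\section*{Appendix: proofs}

Throughout, the problem is regular. The letter $C$ denotes a constant that may change from line to line. It may depend on $\J$ and on the compact sets and base points in use, but never on the group or the rule.

Besides textbook facts, we use one theorem.

\stm{Kalton--Roberts theorem \cite[Theorem 4.1]{KR}}{Let $\lambda$ be a real function on an algebra of sets, with $\lambda(\varnothing)=0$ and $|\lambda(A\cup A')-\lambda(A)-\lambda(A')|\leq\eta$ for all disjoint $A,A'$. Then there is a finitely additive real function $\lambda'$ with $|\lambda(A)-\lambda'(A)|\leq45\eta$ for all $A$.}

Three devices are adapted from elsewhere. The operation $\circ$ below is the coordinate loop of web geometry \cite{BB}. The magnification in Lemma 5 resembles Koenigs's linearization of a contraction \cite{Koenigs}. The treatment of dictators as two-valued measures follows \cite{KS}.

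\subsection*{A.1 Preliminaries}

The differentials of the variables span the cotangent space of $\J$ at each point. By fixed dependence, the premise sets are precisely the bases among them, at every point, and the circuits are the minimal dependent sets. This gives the following \emph{exchange property}. If $Y$ is a circuit and $x\in Y$, then $Y\setminus\{x\}$ lies in a premise set $B$ that omits $x$, and for each $y\in Y\setminus\{x\}$ the set $B-y+x$ is also a premise set.

By linkage, no differential vanishes, so each $V_x$ is an open interval. Each variable $x$ lies in a circuit with at least three members: since $d\geq2$, we may take a circuit containing $x$ and a variable whose differential is independent of that of $x$.

For Theorem 4 we need infinite groups. A \emph{society} is a non-empty set $N$ with a $\sigma$-algebra of \emph{coalitions}. In a finite group, all subsets are coalitions. A \emph{profile} $P$ is a measurable map $i\mapsto p_i$ from $N$ into a compact subset of $\J$. An \emph{$x$-column} is a measurable map from $N$ into a compact subset of $V_x$. We write $P(x)$ for the $x$-column of $P$.

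A \emph{mean} $F$ is a family of functions $f_x$ on $x$-columns such that $\inf a\leq f_x(a)\leq\sup a$. We put $F(P)=(f_x(P(x)))_{x\in X}$. For finite groups, means are just the rules satisfying universality, issuewise independence, and betweenness. A mean is \emph{consistent} if $F(P)\in\J$ for all $P$. For compact $K\subseteq\J$, let
\[
\eps_K(F)=\sup\{\dist(F(P),\J):P\text{ has values in }K\}.
\]

The smallest closed box containing $K$, written $\bx K$, is a compact subset of $V$. As $\J$ is closed in $V$, the set $\J\cap\bx K$ is compact, and a mean is consistent if and only if $\eps_K(F)=0$ for all $K$. By Tychonoff's theorem, the means on a given society form a compact space under pointwise convergence. The consistent means form a closed subset.

\stm{Lemma 1}{For each compact $K\subseteq\J$ there is a $C$ such that, for all $q\in K$, $\xi\in\bx K$, and premise sets $B$,
\[
|\xi-q|\leq C\Big(\dist(\xi,\J)+\max_{y\in B}|\xi(y)-q(y)|\Big).
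\]}

\pf Fix $B$. The inverse of the projection to $\R^B$ is $C^1$ on an open set containing the image of $K$. So, for some $\rho>0$, it is defined and Lipschitz, with a common constant, on the ball of radius $2\rho$ around each point of that image. Let $\eta$ be the expression in brackets. If $\eta\geq\rho$, the claim holds because $\bx K$ is bounded. Otherwise, for $0<\tau<\rho$, choose $q'\in\J$ with $|\xi-q'|\leq\dist(\xi,\J)+\tau$. Then $q'$ and $q$ differ by at most $\eta+\tau$ on $B$, so $|q'-q|\leq C(\eta+\tau)$. Let $\tau\to0$. \done

Apply Lemma 1 to $\J\cap\bx K$. For any mean $F$, consistent mean $G$ with components $g_x$, profile $Q$ with values in $K$, and premise set $B$, we obtain
\begin{equation}\label{infer}
|F(Q)-G(Q)|\leq C\Big(\eps_K(F)+\max_{y\in B}|f_y(Q(y))-g_y(Q(y))|\Big).
\end{equation}

\subsection*{A.2 The addition defined by the equations}

For each variable $x$, fix a circuit $Y$ containing $x$ and two further variables $y,z$, and fix a premise set $B\supseteq Y\setminus\{x\}$. Let $p\in\J$ and $e=p(x)$. For $a,b$ near $e$, define three consistent evaluations:
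\begin{itemize}
\item $q'(a)$ gives $x$ the value $a$ and agrees with $p$ on $B-y$;
\item $q''(b)$ gives $x$ the value $b$ and agrees with $p$ on $B-z$;
\item $q(a,b)$ agrees with $q'(a)$ on $y$, with $q''(b)$ on $z$, and with $p$ on the rest of $B$.
\end{itemize}
Each is specified on a premise set. So each exists, is unique, and is a $C^1$ function of $(p,a,b)$. Let $a\circ_p b$ be the value of $x$ in $q(a,b)$.

Since $q(a,e)=q'(a)$ and $q(e,b)=q''(b)$, we have $a\circ_p e=a$ and $e\circ_p b=b$. Both partial derivatives of $\circ_p$ therefore equal 1 at $(e,e)$. By continuity, every compact $K\subseteq\J$ has a \emph{working radius} $r>0$ with the following property. For all $x\in X$, $p\in K$, and $a,b$ within $r$ of $p(x)$, the three evaluations are defined and lie in a fixed compact subset of $\J$, and both partial derivatives of $\circ_p$ lie in $[0.9,1.1]$.

\stm{Lemma 2}{Let $\psi_x:V_x\to\R$ ($x\in X$) be locally bounded functions, not all constant. Suppose $\psi(\J)$ lies in an affine subspace $L$ whose projection to $\R^B$ is injective for each premise set $B$. Then each $\psi_x$ is $C^1$ with a nowhere vanishing derivative, and it is determined by $\J$ up to an affine transformation. Moreover, $\J=\{p\in V:\psi(p)\in L\}$, so the problem is linearizable. Within a working radius,
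\begin{equation}\label{add}
\psi_x(a\circ_p b)+\psi_x(p(x))=\psi_x(a)+\psi_x(b).
\end{equation}}

\pf The points $\psi(q(a,b))$ and $\psi(q'(a))+\psi(q''(b))-\psi(p)$ lie in $L$ and agree on $B$. So they are equal, which gives \eqref{add}.

Fix $x$ and $p$, and translate so that $p(x)=0$. Put $h=\psi_x-\psi_x(0)$, so that $h(a\circ b)=h(a)+h(b)$ for $|a|,|b|\leq r$. Since $|a\circ a|\leq2.2|a|$, repeated doubling gives
\[
|h(a)|\leq2^{-k}\sup_{[-r,r]}|h|\quad\text{whenever }|a|\leq r/2.2^k.
\]
So $h$ is continuous at 0. As $p$ was arbitrary, $\psi_x$ is continuous everywhere.

Let $\Gamma$ be a primitive on $[-r,r]$ of the reciprocal of $\partial_b(a\circ b)|_{b=0}$. Then $\Gamma(a\circ b)-\Gamma(a)=b+o(b)$ as $b\downarrow0$, uniformly as long as $a$ and $a\circ b$ lie in $[-r,r]$. Fix $t\in(-r,r)$. For small $b>0$, put $a_0=-r$ and $a_{j+1}=a_j\circ b$, and stop at the first $k$ with $a_k\geq t$. The steps have lengths between $0.9b$ and $1.1b$, so $a_k\to t$ as $b\downarrow 0$. Also
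\[
h(a_k)-h(-r)=k\,h(b),\qquad\Gamma(a_k)-\Gamma(-r)=kb\,(1+o(1)).
\]
Hence $(h(t)-h(-r))/(\Gamma(t)-\Gamma(-r))=\lim_{b\downarrow0}h(b)/b$, which does not depend on $t$. Thus $\psi_x$ is locally an affine function of $\Gamma$. It is therefore $C^1$, and the zero set of its derivative is both open and closed. So $\psi_x$ is constant or has a nowhere vanishing derivative. Since $\Gamma$ does not depend on $\psi$, the derivatives of any two non-constant candidates for $\psi_x$ have a locally constant, hence constant, ratio.

Suppose $\psi_x$ is non-constant but some $\psi_y$ is constant. Take a circuit $Y\ni x,y$ and a premise set $B\supseteq Y\setminus\{x\}$. Move in $\J$ by varying $y$ and holding the rest of $B$ fixed. Then $\psi$ is constant on $B$, and hence on all of $X$. But $x$ varies, and $\psi_x$ is injective. This contradiction shows that no $\psi_y$ is constant.

So $\psi$ is a diffeomorphism from $V$ onto an open box. The $d$-dimensional manifold $\psi(\J)$ lies in $L$, whose dimension is at most $d$. It is therefore open in $L$. It is also closed in the convex set $L\cap\psi(V)$, so it equals that set. Changing the signs of some $\psi_x$ gives increasing scales. \done

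Linearizing scales $\varphi$ satisfy the hypotheses of Lemma 2. Indeed, the projection to a premise set is injective on the non-empty, relatively open subset $\varphi(\J)$ of $L$, and hence on $L$. So the scales are unique as claimed in Section 2, and they and their inverses are Lipschitz on compact intervals.

By \eqref{add}, in a linearizable problem $\circ_p$ is commutative and does not depend on the choice of $Y,y,z,B$. This verifies the negative entries of Table 2, using the operations on the variable called $z$ there.
\begin{itemize}
\item For $z=xy=u+v$ at $z=1$, the two identities give the different operations $ab$ and $a+b-1$.
\item For $z=x(x+y)$ at $x=y=1$, we get $a\circ b=a+\chi(a)(b-2)$, where $\chi(a)$ is the positive root of $\chi^2+\chi=a$. Commutativity would make $\chi$ affine near 2, which it is not.
\item For $z=xu+(1-x)v$ at $z=e$, varying $u,v$ gives $a+b-e$, whereas varying $x,u$ gives $v+(a-v)(b-v)/(e-v)$.
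\end{itemize}

\subsection*{A.3 Two values of one variable control the whole rule}

For Sections A.3 to A.5, fix a variable $x_0$ and an evaluation $p^0\in\J$, and translate so that $p^0(x_0)=0$. Let $c$ be a working radius for $\{p^0\}$, and let $K_0$ be the associated compact set. Write $\circ$ for the operation on $x_0$ at $p^0$, and write $f,g$ for $f_{x_0},g_{x_0}$. The operation applies to columns individual by individual. Let $c_A$ be the column equal to $c$ on the coalition $A$ and to 0 elsewhere.

\stm{Lemma 3}{For every mean $F$ and all $x_0$-columns $a,b$ with values in $[-c,c]$,
\[
|f(a\circ b)-f(a)\circ f(b)|\leq C\eps_{K_0}(F).
\]}

\pf Let $Q',Q'',Q$ be the profiles in which individual $i$ holds $q'(a_i)$, $q''(b_i)$, and $q(a_i,b_i)$, respectively. A mean maps a constant column to its value. So $F(Q')$ agrees with $q'(f(a))$ on the premise set $B-y+x_0$. By Lemma 1, they are within $C\eps_{K_0}(F)$ of each other. The same holds for $F(Q'')$ and $q''(f(b))$. Now $Q$ shares its $y$-column with $Q'$ and its $z$-column with $Q''$, and it agrees with $p^0$ on the rest of $B$. Hence $F(Q)$ is within $C\eps_{K_0}(F)$ of $q(f(a),f(b))$ on $B$. Apply Lemma 1 again and read off the value of $x_0$. \done

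\stm{Lemma 4}{For each compact $K\subseteq\J$ there are a compact $K'\subseteq\J$ and a $C$ such that the following holds in every society. If $F$ is a mean, $G$ is a consistent mean, and $P$ has values in $K$, then
\[
|F(P)-G(P)|\leq C\big(\theta+\eps_{K'}(F)\big),\qquad\text{where }\theta=\sup_A|f(c_A)-g(c_A)|.
\]}

\pf All profiles constructed below take values in a compact set $K'\supseteq K_0$ that does not depend on the society or the means. Write $\eps=\eps_{K'}(F)$. Call $|f_x(a)-g_x(a)|$ the \emph{error} at the $x$-column $a$.

\emph{Step 1: columns with values in $[0,c]$.} Let $D\leq c$ be the supremum of the errors at $x_0$-columns with values in $[0,c]$, and let $a$ be such a column. Put $A=\{i:a_i\circ a_i>c\}$. Outside $A$, let $b_i=a_i\circ a_i$. On $A$, let $b_i\in[0,c]$ solve $b_i\circ c=a_i\circ a_i$. This is possible because $0\circ c<a_i\circ a_i\leq c\circ c$. Then $b$ is a column with values in $[0,c]$, and $a\circ a=b\circ c_A$. By Lemma 3,
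\[
|f(a)\circ f(a)-f(b)\circ f(c_A)|\leq C\eps,\qquad g(a)\circ g(a)=g(b)\circ g(c_A).
\]
The bounds on the derivatives of $\circ$ now give
\[
1.8\,|f(a)-g(a)|\leq1.1D+1.1\theta+C\eps.
\]
Taking the supremum over $a$, we get $0.7D\leq1.1\theta+C\eps$.

\emph{Step 2: the other variables.} Choose $p^*\in\J$ with $p^*(x_0)=c/2$. For $y\neq x_0$, linkage and the exchange property give a premise set $B\ni x_0$ such that $B-x_0+y$ is also a premise set. So each $y$-column with values close enough to $p^*(y)$ belongs to a profile near $p^*$ that is constant on $B-x_0$ and whose $x_0$-column has values in $[0,c]$. By \eqref{infer} and Step 1, there is a $\rho>0$ such that, for every variable $x$, all columns within $\rho$ of $p^*(x)$ have error at most $C(\theta+\eps)$.

\emph{Step 3: enlarging a neighbourhood.} Enlarge $K$ to a compact connected set containing $p^*$. Shrink $\rho$ so that it is a working radius for $K$. For a profile $P$ with values in $K$ and $0<s\leq\rho$, let $E(P,s)$ be the supremum, over all variables $x$, of the errors at $x$-columns uniformly within $s$ of $P(x)$. We claim that
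\begin{equation}\label{grow}
E(P,s)\leq C\big(E(P,0.6s)+\eps\big).
\end{equation}
Let $t$ be an $x$-column within $s$ of $P(x)$. Let $a_i$ be the midpoint of $p_i(x)$ and $t_i$, and let $b_i$ solve $a_i\circ_{p_i}b_i=t_i$. Since $a_i\circ_{p_i}p_i(x)=a_i$ and the slope is at least $0.9$, there is a unique solution within $0.6s$ of $p_i(x)$. It depends continuously on $(p_i,t_i)$.

Form the profiles $Q',Q'',Q$ as in Lemma 3, now using the base point $p_i$ for individual $i$. The choices $y,z,B$ depend only on $x$, so they are the same for all individuals. On the premise set $B-y+x$, the columns of $Q'$ are $a$ and columns of $P$. By \eqref{infer}, all columns of $Q'$ have error at most $C(E(P,0.6s)+\eps)$. The same holds for $Q''$. On $B$, each column of $Q$ is a column of $P$, $Q'$, or $Q''$. So \eqref{infer} gives a bound of the same form at $Q(x)=t$. This proves \eqref{grow}.

\emph{Step 4: chains.} Suppose $P$ and $P'$ have values in $K$ and are uniformly within $\rho/2$ of each other. Two applications of \eqref{grow} give
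\[
E(P',\rho/2)\leq E(P,\rho)\leq C\big(E(P,\rho/2)+\eps\big).
\]
Choose a finite $\rho/2$-net in $K$. Since $K$ is connected, we can join $p^*$ to each net point by a chain in $K$ with steps of at most $\rho/2$. By repeating points, we can give all these chains the same length. Given $P$, assign each $p_i$ to the first net point within $\rho/2$ of it. Let all individuals move simultaneously from $p^*$ along their chains, and then to $p_i$. This joins the constant profile $p^*$ to $P$ in a number of steps that depends only on $K$ and $\rho$. Starting from Step 2, we obtain $E(P,\rho/2)\leq C(\theta+\eps)$. \done

\subsection*{A.4 Two individuals}

\stm{Lemma 5}{If the problem is not linearizable, there are a compact $K_1\subseteq\J$ and a $C$ such that, for every two-person mean $F$, the value $f(0,c)$ is within $C\eps_{K_1}(F)$ of $0$ or of $c$.}

\pf For $t\in[0,c]$, put $\alpha(t)=f(0,t)$ and $\beta(t)=f(t,0)$. Both lie in $[0,t]$. Since $(0,t)\circ(t,0)=(t,t)$, Lemma 3 gives
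\begin{equation}\label{ab}
|\alpha(t)\circ\beta(t)-t|\leq C\eps_{K_0}(F).
\end{equation}

\emph{Step 1: there is no sequence of two-person means $F^k$ for which the numbers $\delta_k=\alpha^k(c)$ are positive and tend to $0$, while $\eps_K(F^k)=o(\delta_k)$ for every compact $K$.}

Suppose there is. By \eqref{ab}, $|\beta^k(c)-c|=O(\delta_k)$. Apply Lemma 4 with $G$ the dictatorship of individual 1, for which $\theta=O(\delta_k)$. We get
\[
|F^k(p^0,q)-p^0|=O(\delta_k),
\]
uniformly for $q$ in any compact subset of $\J$. Taking limits along a fixed free ultrafilter, define
\[
\psi_x(t)=\lim_k\frac{f^k_x(p^0(x),t)-p^0(x)}{\delta_k}\qquad(x\in X,\ t\in V_x).
\]
Every point of $V_x$ has a neighbourhood whose values are attained on a compact subset of $\J$. So these functions are finite and locally bounded.

For $q\in\J$, the point $F^k(p^0,q)$ is within $O(\delta_k)$ of $p^0$ and within $o(\delta_k)$ of the $C^1$ manifold $\J$. Hence $\psi(q)$ lies in the tangent space of $\J$ at $p^0$. This space projects injectively to $\R^B$ for each premise set $B$. Finally, $\psi_{x_0}(0)=0$ and $\psi_{x_0}(c)=1$. By Lemma 2, the problem is linearizable, a contradiction.

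\emph{Step 2: every consistent two-person mean has $\alpha(c)=0$ or $\beta(c)=0$.}

Let $S\subseteq[0,c]$ be the set of values $\alpha(c)$ of consistent two-person means. It is compact, and 0 is isolated in it by Step 1. By \eqref{ab}, it suffices to show that $S\subseteq\{0,c\}$. Otherwise $S$ has a least positive element $s<c$, attained by some $F$.

The map $(p,q)\mapsto F(p,F(p,q))$ is also a consistent mean, and it contributes the value $\alpha(s)\in[0,s]$ to $S$. So $\alpha(s)=0$ or $\alpha(s)=s$. In the second case, $\beta(s)=0$ by \eqref{ab}. Thus one of $\alpha,\beta$, say $\gamma$, vanishes at $s$.

By Lemma 3, $\gamma(a\circ b)=\gamma(a)\circ\gamma(b)$ whenever $a,b,a\circ b\in[0,c]$. For each $a\in[0,s]$, we can write $s=a\circ b$ with $b\in[0,s]$. Then $\gamma(a)\circ\gamma(b)=0$. As both factors are non-negative, $\gamma(a)=0$. Next, each number in $[0,\min(c,1.8s)]$ has the form $a\circ a$ with $a\in[0,s]$, so $\gamma$ vanishes there too. Repeating this enlargement gives $\gamma(c)=0$. If $\gamma=\alpha$, then $s=0$. If $\gamma=\beta$, then $s=c$ by \eqref{ab}. Both are contradictions.

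\emph{Step 3: the bound.} Put $\delta(F)=\min(\alpha(c),\beta(c))$. By \eqref{ab}, it suffices to find $K_1\supseteq K_0$ and $C$ with $\delta(F)\leq C\eps_{K_1}(F)$ for all $F$.

Suppose there are none. Take increasing compact sets $K^{(k)}\supseteq K_0$ such that every compact subset of $\J$ lies in one of them, and take means $F^k$ with $\delta(F^k)>k\,\eps_{K^{(k)}}(F^k)$. Since $\delta\leq c$, every cluster point of this sequence is consistent, and so has $\delta=0$ by Step 2. As $\delta$ is continuous on the compact space of means, $\delta(F^k)\to0$. After interchanging the two individuals where necessary, $\delta(F^k)=\alpha^k(c)$. This contradicts Step 1. \done

\subsection*{A.5 Proofs of Theorems 1 and 2}

We first extend the rules of Theorem 1 to arbitrary societies. Let $w$ be a finitely additive probability on the coalitions.
\begin{itemize}
\item If the problem is linearizable, put $G_w(P)=\varphi^{-1}(\int\varphi(p_i)\,dw(i))$. The integral lies in $L\cap\varphi(V)$, so $G_w(P)\in\J$.
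\item If it is not, we allow only those $w$ with values in $\{0,1\}$ and put $G_w(P)=\int p_i\,dw(i)$. For each open neighbourhood of this point, the individuals whose evaluations lie in it have weight 1. So the point is in the closure of the range of $P$, and hence in $\J$.
\end{itemize}
We call these consistent means \emph{basic}. For finite groups, they are the rules listed in Theorem 1.

\stm{Proposition}{For each compact $K\subseteq\J$ there are a compact $K'\subseteq\J$ and a $C$ such that, in every society and for every mean $F$, some basic mean $G_w$ satisfies $|F(P)-G_w(P)|\leq C\eps_{K'}(F)$ for all profiles $P$ with values in $K$.}

\pf Let $K'$ contain $K_0$, the set from Lemma 4, and, if the problem is not linearizable, $K_1$. Write $\eps=\eps_{K'}(F)$. By Lemma 4, it suffices to find a basic mean for which $\theta\leq C\eps$. Since always $\theta\leq c$, we may assume that $\eps$ is below any fixed positive threshold.

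Put $\nu(A)=f(c_A)\in[0,c]$. For disjoint $A,A'$ we have $c_A\circ c_{A'}=c_{A\cup A'}$. So Lemma 3 gives
\begin{equation}\label{near}
|\nu(A\cup A')-\nu(A)\circ\nu(A')|\leq C\eps.
\end{equation}

Suppose the problem is not linearizable. Letting $N\setminus A$ and $A$ each act as one individual turns $F$ into a two-person mean with no greater inconsistency. By Lemma 5, $|\nu(A)-c\,w(A)|\leq C\eps$ for some $w(A)\in\{0,1\}$. We have $0\circ0=0$, $c\circ0=0\circ c=c$, and $c\circ c\geq1.8c$. For small $\eps$, \eqref{near} therefore forces $w$ to be additive, and $\nu(N)=c$ forces $w(N)=1$. Thus $G_w$ is basic and $\theta\leq C\eps$.

Suppose the problem is linearizable. Normalize so that $\varphi_{x_0}(0)=0$ and $\varphi_{x_0}(c)=1$, and put $\lambda(A)=\varphi_{x_0}(\nu(A))$. Then $0\leq\lambda\leq1$, $\lambda(\varnothing)=0$, and $\lambda(N)=1$. By \eqref{add} and \eqref{near}, $\lambda$ satisfies the hypothesis of the Kalton--Roberts theorem with $\eta=C\eps$. Let $\lambda'$ be the resulting additive function. Since $\lambda'\geq-45\eta$, its negative part has total mass at most $45\eta$. So its positive part is within $90\eta$ of $\lambda$. For small $\eta$, dividing the positive part by its total mass gives a finitely additive probability $w$ within $180\eta$ of $\lambda$. As $\varphi_{x_0}^{-1}$ is Lipschitz on $[0,1]$, we get $\theta\leq C\eps$. \done

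\noindent\emph{Proof of Theorem 1.} The listed rules have the four properties. Conversely, a rule with these properties is a consistent mean. By the Proposition, on each compact set it agrees with a basic mean. The weights are determined by the profiles built from any two distinct evaluations, so they are the same for all compact sets containing those two. \done

\noindent\emph{Proof of Theorem 2.} For each $x$-column $a$, choose a profile $P^a$ with that column. Let $\bar f_x(a)$ be the point of $[\min a,\max a]$ nearest to $F(P^a)(x)$. This defines a mean $\bar F$. By the second and third defect conditions, $\bar F$ is everywhere within $2\eps$ of $F$. By the first, $\eps_{K'}(\bar F)\leq3\eps$ for every $K'$. Apply the Proposition to $\bar F$. \done

\subsection*{A.6 Proof of Theorem 3}

We may assume that $\eta=M(F)+I(F)$ is finite. Suppose $P$ and $P'$ differ only on a coalition $A$, and $p_i(x)\geq\tau$ for all $i\in A$. Then
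\begin{equation}\label{hybrid}
\min(F(P')(x),\tau)\leq\min(F(P)(x),\tau)+\sum_{i\in A}m_i(F).
\end{equation}
To see this, change the reports one at a time. If $i$'s change raises the truncated outcome by $t>0$, then both her previous report and the new outcome exceed the old outcome by at least $t$. So $t\leq m_i(F)$. The mirror image of \eqref{hybrid}, for decreases and with maxima, holds as well.

\emph{The defect is at most $2\eta$.} Let $\tau=\min_i p_i(x)=p_j(x)$, and let $P'$ be the profile in which everyone reports $p_j$. Unanimity and \eqref{hybrid} give $F(P)(x)\geq\tau-M(F)$. The upper bound is symmetric.

Next, suppose $i$ alone changes her report, keeping her value $\tau$ for $x$, and the outcome for $x$ changes from $s$ to $s'$. By \eqref{hybrid}, $\min(s',\tau)-\min(s,\tau)\leq m_i(F)$. By its mirror image, applied to the reverse change, $\max(s',\tau)-\max(s,\tau)\leq m_i(F)$. Adding gives $s'-s\leq2m_i(F)$. Hence two profiles with the same $x$-column have outcomes for $x$ within $2M(F)$ of each other.

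By Theorem 2, $F$ is within $C\eta$ of a basic mean $G_w$ on $K^n$. If the problem is not linearizable, this is the desired bound.

\emph{The linearizable case.} Fix $x$ and three consistent evaluations $q^0,q^1,q^2$ with $\varphi_x(q^j(x))=j$, after normalizing $\varphi_x$. We may assume that $K$ contains them. Let a coalition $A$ report $q^1$ in $P$ and $q^2$ in $P'$, while all others report $q^0$. On the scale $\varphi_x$, the outcomes under $G_w$ are $w(A)$ and $2w(A)$. So \eqref{hybrid}, with $\tau=q^1(x)$, gives
\[
\min\big(w(A),1-w(A)\big)=\min(2w(A),1)-w(A)\leq C\eta=:\zeta.
\]
If $\zeta<\frac13$, some individual has weight at least $1-\zeta$. For otherwise all weights are at most $\zeta$, and the first partial sum exceeding $\zeta$ lies strictly between $\zeta$ and $1-\zeta$. So, whatever the size of $\zeta$, some $i$ has $w_i\geq1-3\zeta$. Then $G_w$, and hence $F$, is within $C\eta$ of $i$'s dictatorship on $K^n$.

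\emph{Anonymous rules.} Take $K=\{p,q\}$ with $p\neq q$. Let the individual $i$ just obtained report $p$ while everyone else reports $q$, and then exchange her report with someone else's. The output is unchanged, so $|p-q|\leq2C\,M(F)$. By anonymity, $M(F)=n\,m_j(F)$ for every $j$. \done

\subsection*{A.7 Proof of Theorem 4}

Take the society $[0,1]$ with its Borel sets, and let $\omega_1,\omega_2,\dots$ be independent and uniformly distributed on it. Define a random mean $\tilde F_n$ on this society by applying the components of $F_n$ to the entries of a column at $\omega_1,\dots,\omega_n$. For each profile $P$, the output $\tilde F_n(P)$ is the collective evaluation for a panel drawn from the population given by the distribution of $P$. Hence
\begin{equation}\label{prob}
\dist(\tilde F_n(P),\J)\to0\quad\text{in probability, for every }P.
\end{equation}

\emph{Step 1: a transfer principle.} Let $R(F)$ be a continuous function of the outputs of a mean $F$ at finitely many fixed profiles. Suppose $|R(G)|\leq\delta$ for all basic $G$. We claim that $\limsup_n\mathbf E|R(\tilde F_n)|\leq\delta$.

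For $\delta'>\delta$, the set of means with $|R(F)|\geq\delta'$ is compact. By the Proposition, it contains no consistent mean. So it is covered by finitely many open sets of the form $\{F:\dist(F(P),\J)>\eta\}$ with $\eta>0$. By \eqref{prob}, the probability that $\tilde F_n$ lies in any of them tends to 0. As $R$ is bounded, the claim follows.

Call $h:V\to\R$ a \emph{test function} if it is continuous (in case (a)), or if it is an affine function of one coordinate of $\varphi$ (in case (b)). For all test functions and basic means,
\begin{equation}\label{test}
h(G_w(P))=\int h(p_i)\,dw(i).
\end{equation}

\emph{Step 2: populations with two opinions.} Fix distinct $p,q\in\J$ and a variable on which they differ. Let $h_0$ be a test function that depends monotonically on this variable alone, with $h_0(p)=0$ and $h_0(q)=1$. Let $Q^A$ be the profile equal to $q$ on $A$ and to $p$ elsewhere. By \eqref{test}, $h_0(G_w(Q^A))=w(A)$.

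The number $\mathbf E\,h_0(\tilde F_n(Q^A))$ depends only on $n$ and the Lebesgue measure $s$ of $A$. Call it $\sigma_n(s)$. Then $\sigma_n\geq0$, $\sigma_n(0)=0$, and $\sigma_n(1)=1$. For disjoint $A,A'$, apply Step 1 with $\delta=0$ to
\[
R(F)=h_0(F(Q^{A\cup A'}))-h_0(F(Q^A))-h_0(F(Q^{A'})).
\]
We get $\sigma_n(s+t)-\sigma_n(s)-\sigma_n(t)\to0$ whenever $s,t\geq0$ and $s+t\leq1$. So $\sigma_n(s)\to s$ for rational $s$. Since $\sigma_n\geq0$, we also have $\liminf_n(\sigma_n(s')-\sigma_n(s))\geq0$ for $s'\geq s$. Hence $\sigma_n(s)\to s$ for all $s\in[0,1]$.

\emph{Step 3: arbitrary populations.} Choose a profile $P$ with distribution $\mu$, a test function $h$, and $\delta>0$. Partition $[0,1]$ into Borel sets $A_1,\dots,A_k$, of measures $s_1,\dots,s_k$, such that $h(p_i)$ is within $\delta$ of a constant $t_j$ on $A_j$. By \eqref{test}, the function
\[
R(F)=h(F(P))-\sum_j t_j\,h_0(F(Q^{A_j}))
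\]
has absolute value at most $\delta$ at every basic mean. Steps 1 and 2 give
\[
\limsup_n\Big|\mathbf E\,h(\mathbf q_n)-\sum_j t_js_j\Big|\leq\delta.
\]
The sum is within $\delta$ of $\int h\,d\mu$. As $\delta$ was arbitrary, $\mathbf E\,h(\mathbf q_n)\to\int h\,d\mu$.

In case (a), this is weak convergence to $\mu$. In case (b), it is the first assertion. The second follows because $\mathbf q_n$ stays in a compact subset of $V$. The last follows from Theorem 1 and the law of large numbers. \done

\end{document}
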